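\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\um}{\underline{m}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{defn}{Definition}[section]

\title{Sum Estimation Using Weighted Sampling:\\ Instance Optimality with Exact Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the instance-wise sample complexity of sum estimation from weighted samples, including its leading constant. We give an algorithm that is optimal within an absolute constant factor on every instance. As the error $\eps$ and the failure probability $\delta$ tend to zero, this factor tends to $4$, and we prove that no algorithm achieves a smaller one. On instances with discretized weights, under a mild condition on the number of heavy elements, the same algorithm is optimal within a factor $1+o(1)$ as $\delta\to0$. All bounds are uniform in the instance.
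\end{abstract}

\section{Introduction}

An instance $I$ is a finite set $A$ whose elements have weights $w_i>0$, with total $W=\sum_i w_i$. A proportional sample is an element drawn with probability $p_i=w_i/W$. An algorithm sees the weight of each sample and can test whether two samples are the same element. It is not told $n=|A|$, and it decides for itself when to stop.

\begin{defn}
An $(\eps,\delta)$-estimator is an algorithm whose output $\hat W$ satisfies $\Pr[|\hat W-W|>\eps W]\le\delta$ on every instance. Its cost on $I$ is the expected number of samples it takes. We write $\OPT(I)$ for the infimum of this cost over all $(\eps,\delta)$-estimators, including those designed for $I$.
\end{defn}

Throughout, $0<\eps,\delta\le1/3$, all hidden constants are absolute, and
\[
\ell=\ln(1/\delta),\qquad \gamma=\ln\frac{1+\eps}{1-\eps}\le\ln2,\qquad \eta=\ell^{-1/10}.
\]

For known $n$ and constant $\delta$, the worst-case complexity is $\Theta(\sqrt n/\eps)$ \cite{BT}. Bhattacharya, Mondal and Pradhan \cite{BMP} gave an estimator with the instance-dependent bound
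\begin{equation}\label{eq:bmp}
O\left(\frac{\ell}{\eps^2\|p\|_2}+\frac{\ell\ln(1/\|p\|_2)}{\|p\|_2}\right).
\end{equation}
They also proved a lower bound of $\Omega(1/(\eps\|p\|_2))$ for instances made of a constant number of blocks, each containing at least $\eps^{-2}$ elements of equal weight. These bounds differ by a factor of at least $\ell/\eps$. We want to close this gap completely.

\begin{tcolorbox}[colback=black!5!white,colframe=cyan!50!black,title=Exact instance optimality for Sum Estimation]
How many samples does each instance require, including the leading constant? How close can one algorithm come to $\OPT(I)$ on all instances at once?
\end{tcolorbox}

The answers are expressed through a rate function. For $m,c>0$ and $u\in\mathbb R$, let
\[
f_m(u,c)=1+u-ce^u+\frac1m\sum_i(1-e^{-mp_i})\ln\frac{e^{cmp_i}-1}{e^{mp_i}-1},
\qquad d_m(u)=\sup_{c>0}f_m(u,c).
\]
One should read $m\,d_m(u)$ as the evidence that $m$ samples provide against the total being $We^u$. Let $\Gamma_m(L)$ be the length of the interval $\{u:m\,d_m(u)\le L\}$, and define
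\[
m^*=m^*(\gamma,\ell)=\inf\{m:\Gamma_m(\ell)\le\gamma\}.
\]
The order of magnitude of $m^*$ depends only on the expected missing mass $M(m)=\sum_ip_ie^{-mp_i}$. Let $\um$ be the solution of $g(m)=e^\gamma-1$, where
\[
g(m)=\sqrt{\frac{\ell^2}{m^2}+\frac{2\ell}{m}\cdot\frac{M(2m)}{1-M(2m)}}.
\]

\begin{thm}[Upper bound]\label{thm:upper}
There is an $(\eps,\delta)$-estimator whose cost on every instance is at most $(1+O(\eta))\,m^*$. Moreover,
\begin{equation}\label{eq:norms}
m^*=\Theta(\um)=O\left(\frac{\sqrt\ell}{\eps\|p\|_2}+\frac{\ell\,\|p\|_3^3}{\eps^2\|p\|_2^4}\right).
\end{equation}
\end{thm}

Since $\|p\|_3\le\|p\|_2$, the right side of \eqref{eq:norms} is within a constant of the first term of \eqref{eq:bmp} at worst. It can be smaller by a factor $\sqrt\ell/\eps$. The next theorem shows that the leading constant in Theorem~\ref{thm:upper} is exact.

\begin{thm}[Exact lower bound]\label{thm:exact}
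Suppose that
\begin{enumerate}
\item[(i)] every interval $(x,2x]$ contains at most $\ell^{1/10}$ distinct weights of $I$, and
\item[(ii)] at most $e^{\sqrt\ell}$ elements have $p_i>\eps/\ell$.
\end{enumerate}
Then $\OPT(I)\ge(1-O(\eta))\,m^*$. If only (ii) holds, the same lower bound holds for an instance obtained by changing each weight of $I$ by a factor $1\pm O(\eta)$.
\end{thm}

For small $\delta$, condition (i) holds for floating-point weights with a fixed number of significant bits. Condition (ii) holds for all instances when $\eps\ge\ell e^{-\sqrt\ell}$. Both hold, for small $\delta$, on the block instances of \cite{BMP}. Indeed, these have $p_i\le\eps^2$, so the number of elements in (ii) is zero if $\eps\le1/\ell$ and at most $\ell^2$ otherwise.

Without (i), an algorithm designed for $I$ can use the weights as names for the elements. We determine exactly how much it can gain.

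\begin{thm}[The optimal ratio is 4]\label{thm:four}
Every instance satisfies $\OPT(I)=\Theta(m^*)$ and $\OPT(I)\ge(\frac14-O(\eps+\eta))\,m^*$. Furthermore, with the infimum taken over $(\eps,\delta)$-estimators,
\[
\lim_{\eps,\delta\to0}\ \inf_{\mathcal A}\ \sup_I\ \frac{\mathrm{cost}(\mathcal A,I)}{\OPT(I)}=4,
\]
and the estimator of Theorem~\ref{thm:upper} attains this limit.
\end{thm}

Except on the easiest instances, $m^*$ has a simpler asymptotic form. Let
\[
B(m)=\sum_ip_i\frac{mp_i}{e^{mp_i}-1},\qquad V(m)=\frac{B(m)}{m(1-B(m))},
\]
and let $m_V$ solve $2\ell\,V(m_V)=\eps^2$.

\begin{prop}\label{prop:gauss}
Let $\eps\to0$, with $\delta$ and the instance allowed to vary. If $\eps m_V/\ell\to\infty$, then $m^*\sim m_V$. In particular, if $\max_ip_i=o(\eps\|p\|_2/\sqrt\ell)$, then
\[
m^*\sim\frac{2\sqrt{\ln(1/\delta)}}{\eps\|p\|_2}.
\]
\end{prop}

\section{Technical overview}

The algorithm maintains a confidence interval for $W$. It tests each candidate total with a small family of likelihood ratios. These are chosen so that they can be computed without knowing the unseen elements. The best of them has expected logarithm $m\,d_m(u)$ at the candidate $We^u$, so the interval becomes short enough after about $m^*$ samples.

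A union bound over all possible stopping times would add a term of order $\ln\ln m^*$ to $\ell$, which is not uniformly negligible. We avoid it by allowing tests only in a short window of times. The window opens when a Good--Turing statistic indicates that $m^*$ is near.

The lower bounds build alternative instances in which each weight is seen about as often as in $I$. To decrease $W$, we delete elements at random, favouring those likely to be missed. To increase $W$, we add copies of existing weights. Both constructions produce the same rate function $d_m$. The second needs condition (i), because a copy of a weight known to be unique is easy to detect. An algorithm that detects such copies can spend its entire error allowance on one side of $W$. This doubles its effective $\eps$ and accounts for the factor $4$.

\section{Related works}

The problem was introduced by Motwani, Panigrahy and Xu \cite{MPX}. Beretta and T\v{e}tek \cite{BT} settled the worst case for known $n$. The closest work is \cite{BMP}, whose lower bound follows \cite{BT} in enlarging each block. Our Lemma~\ref{lem:add} refines that construction by choosing a different growth factor for each block.

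Fan and Shin \cite{FS} study the graph version. Their estimator transfers to weighted sampling, and its analysis gives cost $O(\eps^{-2}+\sqrt k/\eps)$ for constant $\delta$ when $k$ elements carry half the weight. Their lower bounds are worst-case, and one of them deletes a random subset, adapting \cite{BT}. Instance optimality up to constant factors is known for sequential mean estimation \cite{NRTT} and for estimating $\|p\|_2$ \cite{Adar}. The bound in \cite{Adar} involves the same norms as \eqref{eq:norms}.

Several of our tools are classical. The zero-truncated Poisson likelihood is standard in capture--recapture estimation \cite{CEC}. For equal weights, sequential procedures go back to Goodman \cite{Goodman}, and $V$ reduces to the asymptotic relative variance found by Darroch \cite{Darroch}. The equation $r(c)=e^u$ below is a population version of the Horvitz--Thompson equation \cite{HT}, which Braams \cite{Braams} uses to obtain point estimates in this model. We also use singleton counts \cite{Good}, confidence sets built from likelihood ratios \cite{Robbins}, and the change-of-measure argument of Lai and Robbins \cite{LR}.

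\section{Preliminaries}

We take samples at the arrivals of a rate-one Poisson process. At time $m$, the counts $N_i$ of the elements are independent Poisson variables with means $\lambda_i=mp_i$. Let $N=\sum_iN_i$, $S=\{i:N_i>0\}$ and $q_i=1-e^{-\lambda_i}$. Put $Q=1-M=\sum_ip_iq_i$ and $\nu=M/Q$. We omit the argument $m$ when it is clear.

Let $b(x)=x/(e^x-1)$, with $b(0)=1$, and let $\psi(x)=x-1-\ln x$. Define
\[
G_i(c)=\ln\frac{e^{c\lambda_i}-1}{e^{\lambda_i}-1},\qquad
r_i(c)=\frac{q_i}{1-e^{-c\lambda_i}},\qquad
\kappa_\lambda(c)=\frac{b(c\lambda)}{b((c-1)\lambda)}.
\]
Direct calculation gives $r_i(c)=1-(1-1/c)\kappa_{\lambda_i}(c)$ and
\[
\frac{q_iG_i(c)}{\lambda_i}=\int_1^cr_i(t)\,dt=\ln c+j_i(c),\qquad\text{where}\quad
j_i(c)=\int_1^c(1-1/t)(1-\kappa_{\lambda_i}(t))\,dt .
\]
Write $r,\kappa,j$ for the averages of $r_i,\kappa_{\lambda_i},j_i$ with weights $p_i$. Then
\begin{equation}\label{eq:f}
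f(u,c)=1+u-ce^u+\int_1^cr(t)\,dt=j(c)-\psi(ce^u).
\end{equation}

\begin{fact}\label{fact:kappa}
The function $\kappa_\lambda(c)$ decreases in $\lambda$ and in $c$. It satisfies $e^{-\lambda}\le\kappa_\lambda(c)<1$, $\kappa_\lambda(1)=b(\lambda)$ and $\kappa_\lambda(1/2)=e^{-\lambda/2}$. If $|c-1|\le\zeta<1/2$, then $b((1+2\zeta)\lambda)\le\kappa_\lambda(c)\le b((1-2\zeta)\lambda)$.
\end{fact}

\begin{proof}
The function $\phi=-\ln b$ is the cumulant generating function of a uniform variable on $[0,1]$. So it is convex, $0<\phi'<1$, $\phi'(0)=1/2$ and $\phi(x)-\phi(-x)=x$. Now $-\ln\kappa_\lambda(c)=\phi(c\lambda)-\phi((c-1)\lambda)$. Its derivative in $c$ lies in $[0,\lambda]$. Its derivative in $\lambda$ is $c[\phi'(c\lambda)-\phi'((c-1)\lambda)]+\phi'((c-1)\lambda)>0$. The claims follow, the last one using $\phi'\ge1/2$ on $[0,\infty)$.
\end{proof}

It follows that $d_m(u)$ is nondecreasing in $m$, that $0\le j_i(c)\le q_i\psi(c)$, and that
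\[
M(m)\le B(m)\le M(m/2)\le1-Q(m)/2.
\]
For $c\ge1/2$ we also get $j(c)\ge Q\psi(c)/2$. Hence
\begin{equation}\label{eq:base}
d(u)\ge f(u,e^{-u})=j(e^{-u})\ge Qu^2/8\qquad(|u|\le\ln2).
\end{equation}

\begin{lem}\label{lem:shape}
The function $d=d_m$ is convex, infinite for $u<\ln Q$ and smooth for $u>\ln Q$, with $d(0)=d'(0)=0$. Let $L>0$ and $y=L/m$, and write $\{d\le y\}=[-u^-,u^+]$.
\begin{enumerate}
\item[(a)] For $u>\ln Q$, the maximizing $c$ solves $r(c)=e^u$. With $\theta=1-e^{-u}$ and $\nu_c=\kappa(c)/(1-\kappa(c))$,
\[
e^u-1=(1/c-1)\kappa(c),\qquad d'(u)=1-ce^u=(1-c)(1-\kappa(c))=\frac{\theta}{\nu_c+\theta}.
\]
\item[(b)] $d''$ is positive and decreasing, and $d''(0)=(1-B)/B$. We have $ud'(u)\le2d(u)$ for $u\ge0$. Also $u^-\le\sqrt{2LV}\le u^+$ and $y\le u^+$.
\item[(c)] Fix $\zeta>0$ and a sign $\pm$. There is $u_0>\ln Q$ of that sign with
\[
|u_0|\le u^\pm\le|u_0|+\zeta,\qquad y/\max(\zeta,u^\pm)\le|d'(u_0)|\le y/\zeta .
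\]
Moreover, $a_0=1-d'(u_0)$ satisfies $f(u,a_0e^{-u})\ge y$ for all $u$ of that sign with $|u|\ge|u_0|+\zeta$.
\end{enumerate}
\end{lem}

\begin{proof}
As $c$ grows, $r(c)$ decreases from $\infty$ to $Q$, while $a=cr(c)$ increases to $\infty$. So $f$ is concave in $c$, and (a) follows from \eqref{eq:f}. The function $s\mapsto j(e^s)$ has derivative $a-1$ and is therefore convex. Thus $u\mapsto f(u,a_0e^{-u})$ is convex for each fixed $a_0>0$. Their supremum $d$ is convex and lower semicontinuous.

Each $\ln r_i(e^s)$ has derivative $-b(e^s\lambda_i)$ and is convex, so $\ln r(e^s)$ is convex. Hence $\beta=-\frac{d}{ds}\ln r(e^s)\in(0,1)$ decreases in $c$, and it equals $B$ at $c=1$. Differentiating $d'=1-a$ gives $d''=a(1-\beta)/\beta$. This increases in $c$ and so decreases in $u$. Together with $d'<1$, this proves (b).

For (c), move from $0$ in the chosen direction, and let $u_0$ be the first point where $d=y$ or $|d'|=y/\zeta$. It exists because $d'\to-\infty$ as $u\downarrow\ln Q$. In the first case, convexity gives $|d'(u_0)|\ge y/|u_0|$. The convex function $f(u,a_0e^{-u})$ is tangent to $d$ at $u_0$. It is therefore at least $d(u_0)+d'(u_0)(u-u_0)\ge y$ for the stated $u$. This also gives $u^\pm\le|u_0|+\zeta$.
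\end{proof}

\begin{lem}[Stability]\label{lem:stable}
$\Gamma_m(L)$ decreases in $m$, and $m^*(\gamma,L)\ge L/\gamma$. For all $\gamma>0$, $\rho\ge1$ and $0<\zeta<1/2$,
\[
m^*(\gamma,\rho L)\le\rho\,m^*(\gamma,L),\qquad m^*((1-\zeta)\gamma,L)\le(1-2\zeta)^{-2}m^*(\gamma,L).
\]
If $\gamma\le\ln2$ and $\zeta\le1/20$, changing each $p_i$ by a factor $1\pm\zeta$ changes $m^*$ by a factor $1\pm O(\zeta)$.
\end{lem}

\begin{proof}
Since $d_m$ is nondecreasing in $m$, $\Gamma_m(L)$ decreases and $\Gamma_{\rho m}(\rho L)\le\Gamma_m(L)$. By Lemma~\ref{lem:shape}(b), $u^+\ge L/m$, and $d(u)/u^2$ decreases for $u>0$. So multiplying $m$ by $\rho$ divides $u^+$ by at least $\sqrt\rho$. As $u^-\le u^+$, we get $\Gamma_{\rho m}(L)\le\frac12(1+\rho^{-1/2})\Gamma_m(L)$. This proves all but the last claim.

Suppose $1/\rho\le\tilde p_i/p_i\le\rho\le1.1$. Compare $p$ at time $m$ with $\tilde p$ at time $\rho m$. Fact~\ref{fact:kappa} gives $\tilde\kappa\le\rho\kappa$ and $1-\tilde\kappa\ge(1-\kappa)/\rho$. Let $u$ and $\tilde u$ have the same maximizer $c$, with $|u|\le\ln2$. By Lemma~\ref{lem:shape}(a), $|e^{\tilde u}-1|\le\rho|e^u-1|$, so $|\tilde u|\le\rho^3|u|$. Also $|\tilde d'(\tilde u)|\ge|d'(u)|/\rho$. Convexity and integration give $\tilde d(\rho^3u)\ge d(u)$. If $|\ln Q|\le\ln2$, letting $c\to\infty$ also gives $|\ln\tilde Q|\le\rho^3|\ln Q|$. Thus $\Gamma_m\le\gamma$ implies $\tilde\Gamma_{\rho m}\le\rho^3\gamma$. Now use the preceding bounds and symmetry.
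\end{proof}

\begin{lem}\label{lem:eval}
We have $\um/2\le m^*\le(4+O(\eps))\,\um$, and \eqref{eq:norms} holds.
\end{lem}

\begin{proof}
Note that $\sqrt m\,g(m)$ decreases. Write $y=\ell/m$. If $m>m^*$, Lemma~\ref{lem:shape}(b) gives $y\le\gamma$ and $2y\nu(2m)\le2\ell V(m)\le\gamma^2$. Hence $g(2m)\le\gamma$, and $\um\le2m^*$.

Next suppose $g=g(m)<1$. We show that $\Gamma_{4m}(\ell)\le g/(1-g)$. Put
\[
\nu=\nu(2m)=\frac{g^2-y^2}{2y},\qquad t_0=\min(y/g,1/2),\qquad t=(1-g)t_0.
\]
Then $\nu t\le g/2$, so $t\le1/(2+2\nu)$. By Lemma~\ref{lem:shape}(a), $1/(2+2\nu)$ is the slope of $d_{4m}$ where $c=1/2$. So for $|s|\le t$, the point $u(s)$ with $d_{4m}'=s$ has $c\ge1/2$ and $\nu_c\le\nu$. The same lemma gives $|1-e^{-u(s)}|\le\nu|s|/(1-s)\le g$, and hence $|u(s)|\le\nu|s|/((1-s)(1-g))$. The tangents of slopes $\pm t$ give $d_{4m}(u)\ge\pm tu-\int_0^{\pm t}u(s)\,ds$. Solving at level $y/4$,
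\[
\Gamma_{4m}(\ell)\le\frac{y}{2t}+\frac{\nu}{(1-g)t}\int_0^t\frac{2s\,ds}{1-s^2}
\le\frac1{1-g}\left[\frac y{2t_0}+\frac{\nu t_0}{1-t_0^2}\right].
\]
The bracket equals $g$ if $t_0=y/g$. Otherwise $g\le2y$, and it equals $y+(g^2-y^2)/(3y)\le g$.

Take $m=\rho\um$ with $\sqrt\rho=(e^\gamma-1)(1+\gamma)/\gamma=1+O(\eps)$. Then $g\le\gamma/(1+\gamma)$, so $m^*\le4\rho\um$.

Finally, Cauchy--Schwarz gives
\[
Q(2m)\ge\sum_i\frac{mp_i^2}{1+mp_i}\ge\frac{m\|p\|_2^4}{\|p\|_2^2+m\|p\|_3^3}.
\]
Substituting $\nu\le1/Q$ in $g$, and using $\|p\|_3^3\ge\|p\|_2^4$, yields \eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $v=B(m_V)/(1-B(m_V))=\eps^2m_V/(2\ell)$, so $\eps=o(v)$. Fix a small $\zeta>0$. We use Fact~\ref{fact:kappa} and Lemma~\ref{lem:shape}(a) for $|u|\le2\eps$.

At time $m=m_V/(1-2\zeta)$, either $|c-1|\le\zeta$ and $\nu_c\le v$, or $|d'(u)|\ge\zeta/2$. In both cases $|d'(u)|\ge(1-o(1))|u|/v$ wherever $d'$ is defined. So $m\,d(\pm\eps)>\ell$, and $m^*\le m$.

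At time $m=m_V/(1+2\zeta)$, all $c$ with $|c-1|\le\zeta$ have $\nu_c\ge v$. These $c$ therefore cover $|u|\le2\eps$, and $|d'(u)|\le(1+o(1))|u|/v$ there. So $m\,d(\pm\gamma/2)<\ell$, and $m^*\ge m$. Now let $\zeta\to0$.

In the special case, $\max_i\lambda_i\to0$ for $m=\Theta(\sqrt\ell/(\eps\|p\|_2))$. There $V\sim2/(m^2\|p\|_2^2)$ and $v\to\infty$.
\end{proof}

The following statistic appears in both the upper and the lower bounds:
\[
Z(u,c)=Nu+m(1-ce^u)+\sum_{i\in S}G_i(c).
\]

\begin{lem}\label{lem:var}
With $a=ce^u$, we have $\EE Z=mf(u,c)$ and $\var Z\le6\max(1,c)^2\,m\,(Qu^2+B\ln^2a)$.
\end{lem}

\begin{proof}
The mean is immediate. The variance of $uN_i+G_i\mathbf 1_{i\in S}$ is
\[
u^2\lambda_i+2uG_i\lambda_ie^{-\lambda_i}+G_i^2q_ie^{-\lambda_i}
=u^2\lambda_i(1-b(\lambda_i))+\lambda_ib(\lambda_i)(\ln a+j_i(c))^2.
\]
Sum over $i$. Using $1-B\le Q$ and $j_i\le q_i\psi(c)$, we get
\[
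\var Z\le m\left[Qu^2+2B\ln^2a+2\min(B,Q)\psi(c)^2\right].
\]
Finally, $\psi(c)\le\max(1,c)|\ln c|$ and $\ln^2c\le2u^2+2\ln^2a$.
\end{proof}

\section{Algorithm for Sum Estimation}

We may assume that $\ell$ exceeds a large absolute constant. Otherwise we decrease $\delta$, which by Lemma~\ref{lem:stable} increases $m^*$ by only a constant factor.

At time $m$, a candidate total $x>0$ is tested with the statistics
\[
T(x;u,a)=Nu+m(1-a)+\sum_{i\in S}\ln\frac{\exp(amw_i/x)-1}{\exp(e^umw_i/x)-1}.
\]
With $y=\ell/m$, the pair $(u,a)$ ranges over the grid
\[
u\in\eta\gamma\,\mathbb Z,\quad0<|u|\le\gamma,\qquad
a\in1+\frac{\eta y}{\gamma}\mathbb Z,\quad a\ge\eta,\quad|a-1|\le\frac{2y}{\eta\gamma},\qquad u(1-a)\ge0 .
\]
The grid has $O(\eta^{-3})$ points. Let $\mathcal C_m$ be the set of $x$ such that $T(x;u,a)<(1+2\eta)\ell$ at every grid point.

\begin{algorithm}[htbp]
\caption{Sum estimation with the optimal leading constant}\label{alg:main}
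\begin{algorithmic}[1]
\Procedure{Run}{$\eps,\delta$}
\State $K\gets\lceil\eta^{-2}\rceil$
\For{$k=0,1,2,\ldots$}
\State Extend the sample to time $m=m_k=(1+\eta)^k\ell/\gamma$
\State $F\gets|\{i:N_i=1\}|$; checkpoint $k$ \emph{passes} if $F\le m\gamma^2(N-F)$
\If{$k$ passes, and either $k<K$ or $k-K$ did not pass} \Comment{$k$ is \emph{active}}
\If{$\mathcal C_m\subseteq[x,xe^\gamma]$ for some $x>0$} \Return $(1+\eps)x$
\EndIf
\EndIf
\EndFor
\EndProcedure
\Procedure{Estimate}{$\eps,\delta$}
\State Start independent copies \textsc{Run}$(\eps,\delta^s)$ for $s=1,2,\ldots$
\State Advance the clock of copy $1$ at speed $1$, and that of copy $s\ge2$ at speed $\eta/s^2$
\State \Return the first output produced
\EndProcedure
\end{algorithmic}
\end{algorithm}

Only finitely many copies reach a checkpoint in any finite time. We first show that $\mathcal C_m$ contains $W$, then that it becomes short, and then that the active checkpoints occur at the right times.

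\begin{lem}\label{lem:cover}
For every $m$, $\Pr[W\notin\mathcal C_m]=O(\eta^{-3})\,e^{-(1+2\eta)\ell}$.
\end{lem}

\begin{proof}
Independence of the counts gives
\[
\EE e^{T(W;u,a)}=e^{m(1-a)}\prod_ie^{-\lambda_i}\left[1+\frac{e^{a\lambda_i}-1}{e^{e^u\lambda_i}-1}\,(e^{e^u\lambda_i}-1)\right]=1.
\]
Apply Markov's inequality and a union bound.
\end{proof}

\begin{lem}\label{lem:short}
Let $L=(1+6\eta)\ell$, and suppose $\Gamma_m(L)\le(1-4\eta)\gamma$. With probability $1-O(\eta^2)$, the set $\mathcal C_m$ lies in an interval of the form $[x,xe^\gamma]$.
\end{lem}

\begin{proof}
For each sign, choose a grid value $u$ of that sign with $u^\pm+\eta\gamma\le|u|\le u^\pm+2\eta\gamma$. The two values differ by at most $\gamma$. The ratio $(e^{a\lambda}-1)/(e^{a'\lambda}-1)$ decreases in $\lambda$ when $a<a'$. So, on the grid, $T$ increases in $x$ if $u>0$ and decreases in $x$ if $u<0$. It therefore suffices to reject the two candidates $We^u$ using their respective values of $u$. Note that $T(We^u;u,a)=Z(u,ae^{-u})$.

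Take $a_0$ from Lemma~\ref{lem:shape}(c) with $\zeta=\eta\gamma$. With $y=\ell/m$, it satisfies $y/\gamma\le|a_0-1|\le2y/(\eta\gamma)$. Hence the grid contains $a=(1-\xi)a_0+\xi$ for some $\xi\in[\eta,2\eta]$. Concavity of $f$ in $c$ and \eqref{eq:base} give
\[
\EE Z(u,ae^{-u})\ge(1-2\eta)L+\eta mQu^2/8\ge(1+3\eta)\ell+\eta mQu^2/8 .
\]
Lemma~\ref{lem:shape}(b) gives $y\le\gamma$ and $2yB\le2\ell V\le\gamma^2$. Thus $ae^{-u}=O(1/\eta)$. Since $|\ln a|\le2y/(\eta^2\gamma)$, we also have $mB\ln^2a\le2\ell/\eta^4$. By Lemma~\ref{lem:var}, $\var Z=O(\eta^{-6})(\ell+mQu^2)$. Chebyshev's inequality now bounds $\Pr[Z<(1+2\eta)\ell]$ by $O(\eta^{-8}/\ell)=O(\eta^2)$.
\end{proof}

\begin{lem}\label{lem:run}
\textsc{Run}$(\eps,\delta)$ returns a wrong estimate with probability at most $\delta/2$. With probability $1-O(\eta^2)$, it stops by time $(1+O(\eta))m^*$.
\end{lem}

\begin{proof}
Let $h(m)=\nu(m)/(m\gamma^2)$ and $R=N-F$. We have $\var F\le\EE F=mM$ and $\EE R=mQ$. Also $\var R\le\sum_i(\lambda_iq_i+2\lambda_i^2e^{-\lambda_i})\le3mQ$. At a checkpoint, $m\gamma\ge1$. Chebyshev's and Markov's inequalities therefore give
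\begin{align*}
\Pr[\text{pass}]&\le\Pr[F\le mM/2]+\Pr[R\ge M/(2\gamma^2)]\le\frac4{mM}+\frac2h\le\frac4m+\frac6h,\\
\Pr[\text{no pass}]&\le\Pr[R\le mQ/2]+\Pr[F\ge m^2\gamma^2Q/2]\le\frac{12}{mQ}+2h\le\frac{12}m+14h .
\end{align*}

\emph{Correctness.} Both $h(m_k)$ and $1/m_k$ decrease by a factor of at least $1+\eta$ per checkpoint. Let $k_0$ be the first index with $h(m_k)\le1$. For $k<k_0$, use the first bound at $k$. For $k\ge k_0+K$, use the second bound at $k-K$. This gives
\[
\sum_k\Pr[k\text{ active}]^\eta\le K+O\Big(\sum_{k\ge0}(1+\eta)^{-\eta k}\Big)=O(\eta^{-2}).
\]
A wrong output requires an active $k$ with $W\notin\mathcal C_{m_k}$. Any two events satisfy $\Pr[E\cap E']\le\Pr[E]^\eta\Pr[E']^{1-\eta}$. By Lemma~\ref{lem:cover}, the error probability is at most $O(\eta^{-5})e^{-(1+2\eta)(1-\eta)\ell}\le\delta/2$.

\emph{Stopping.} Let $m=m_k$ be the first checkpoint satisfying the hypothesis of Lemma~\ref{lem:short}. By Lemma~\ref{lem:stable}, $m\le(1+O(\eta))m^*$. Since $h(m)\le V/\gamma^2\le1/(2\ell)$, this checkpoint passes with probability $1-O(1/\ell)$.

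If $k\ge K$, put $m'=m_{k-K}\le2e^{-1/(2\eta)}m^*$. We claim that $h(m')\ge\ell$. Otherwise $g(\ell^3m')^2\le\gamma^2/\ell^6+2\gamma^2/\ell\le\gamma^2$. Lemma~\ref{lem:eval} would then give $m^*=O(\ell^3m')$, which is false for large $\ell$. So checkpoint $k-K$ passes with probability $O(1/\ell)$. Hence $k$ is active with probability $1-O(1/\ell)$, and Lemma~\ref{lem:short} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textsc{Estimate} errs with probability at most $\sum_s\delta^s/2\le\delta$. We have $m^*(\gamma,s\ell)\le sm^*$. So copy $s\ge2$ stops by global time $2s^3m^*/\eta$ with probability at least $1/2$. By independence, the expected global stopping time is at most
\[
(1+O(\eta))m^*+O(\eta^2)\sum_{s\ge2}2^{2-s}\,\frac{2s^3m^*}{\eta}=(1+O(\eta))m^*.
\]
Samples arrive at total rate at most $1+\eta$, so optional stopping gives the bound on the cost. Lemma~\ref{lem:eval} gives \eqref{eq:norms}.
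\end{proof}

\section{Lower Bound for Sum Estimation}

Unless stated otherwise, $\ell$ exceeds a large absolute constant. Fix an estimator and an instance $I$, and choose units so that $W=1$. Offer the estimator the $N$ samples that arrive by time $m$, where $m\ge\ell/2$. Let $E$ be the event that it stops within these samples. Its output is correct exactly when the logarithm of the total lies in an interval $[J^-,J^+]$ of length $\gamma$.

Call $u$ an \emph{upper witness} if $\Pr[E,\,J^+<u]=O(\eta)$, and a \emph{lower witness} if $\Pr[E,\,J^->u]=O(\eta)$. Zero is both. If an upper witness exceeds a lower witness by more than $\gamma$, then $\Pr[E]=O(\eta)$. In that case the cost is at least
\begin{equation}\label{eq:cost}
\EE[N\mathbf 1_{E^c}]\ge m-m\Pr[E]-\sqrt m=(1-O(\eta))m .
\end{equation}

\begin{lem}\label{lem:change}
Let $\PP$ and $\QQ$ be joint laws of a sample sequence and an instance $I'$ with total $W'$. Suppose the sequence is a sample from $I$ under $\PP$, and that, given $I'$, it is a sample from $I'$ under $\QQ$. Suppose that, with $\PP$-probability $1-O(\eta)$, we have $\ln W'\ge u$ and $\Lambda:=\ln(d\PP/d\QQ)\le(1-\eta)\ell$. Then $u$ is an upper witness. The same statement with $\ln W'\le u$ gives a lower witness.
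\end{lem}

\begin{proof}
On $E\cap\{J^+<u\le\ln W'\}$, the output is wrong for $I'$. This event has $\QQ$-probability at most $\delta$. Hence $\PP[E,J^+<u]\le O(\eta)+e^{(1-\eta)\ell}\delta=O(\eta)$. The other case is symmetric.
\end{proof}

For example, add one element with a new weight so that $W'=e^u$. Then $\Lambda=Nu$, so $(1-2\eta)\ell/m$ is always an upper witness.

Lower witnesses come from the following \emph{deletion coupling}. Choose $z_i\in[0,1)$ and put $\pi_i=e^{-\lambda_i}z_i$. Under $\QQ$, delete each element $i$ independently with probability $\pi_i$, and then sample from the remaining instance $I'$. (If nothing remains, use a dummy outcome.) Under $\PP$, first sample from $I$, and then delete each unseen element $i$ independently with probability $z_i$. The deleted set $D$ has the same law in both cases. With $X=\sum_{i\in D}p_i=1-W'$,
\begin{equation}\label{eq:del}
\Lambda=N\ln(1-X)+mX+\sum_iY_i,\qquad
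Y_i=\begin{cases}-\ln(1-\pi_i)&i\in S,\\ \ln\frac{1-z_i}{1-\pi_i}&i\notin S\cup D,\\ 0&i\in D.\end{cases}
\end{equation}

\subsection{Lower bound for every instance}

\begin{lem}\label{lem:every}
Every instance satisfies $\OPT(I)\ge(1-O(\eta))\,\um$.
\end{lem}

\begin{proof}
Let $C$ be a large constant. Put $m=(1-2C\eta)\um$, $y=\ell/m$ and $g_1=(1+C\eta)(e^\gamma-1)\le2$. Then $g(m)\ge g_1$, and $m\ge\ell/2$ because $\um\ge\ell$. If $y\ge g_1$, the witnesses $(1-2\eta)y$ and $0$ suffice. So assume $y<g_1$, and set
\[
\mu=M(2m),\quad\nu=\frac\mu{1-\mu},\quad\theta=(1-2\eta)(g_1-y),\quad x=\frac\theta{1+\theta}\le\frac23,\quad\sigma=\frac x\mu .
\]
The inequality $g_1^2\le y^2+2y\nu$ says that $(g_1-y)^2\le2y(\nu-(g_1-y))$. Hence $\theta\le(1-2\eta)\nu$, and
\begin{equation}\label{eq:sigma}
1-\sigma=\frac{\nu-\theta}{\nu(1+\theta)}\ge\frac{2\eta}3,\qquad
\frac{\mu(1-\mu)\sigma^2}{2(1-\sigma)(1-x)}=\frac{\theta^2}{2(\nu-\theta)}\le(1-3\eta)y .
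\end{equation}
In particular, $m\mu(1-\mu)\sigma^2\le2\ell$. Use the deletion coupling with $z_i=\sigma e^{-\lambda_i/2}$. Put $\omega_i=e^{-2\lambda_i}$. We will use
\begin{equation}\label{eq:omega}
\lambda_ie^{-\lambda_i/2}\le q_i\le1-\omega_i,\qquad\sum_ip_i\left[\omega_i(1-\omega_i)+(\omega_i-\mu)^2\right]=\mu(1-\mu).
\end{equation}

\emph{The deleted mass.} We have $X\ge\sum_{i\in D}p_ie^{-\lambda_i/2}$. This sum has mean $x$, and by \eqref{eq:omega} its variance is at most $x(1-\mu)/m$. So, with probability $1-O(\eta^2)$,
\[
X\ge x-\Delta\quad\text{and}\quad|N-m|\le\sqrt m/\eta,\qquad\text{where }\Delta=\eta^{-1}\sqrt{x(1-\mu)/m}\le\eta^4g_1 .
\]
The function $\varphi(t)=N\ln(1-t)+mt$ is concave, with $\varphi'(t)\le m-N-Nt$. On the event above,
\[
\varphi(X)-\varphi(x)\le\frac{(m-N)^2}{2N}+3(|N-m|+mx)\Delta=O(\sqrt\ell/\eta)\le\eta\ell .
\]
Here we used $mx^2(1-\mu)\le2\ell$. Thus $\Lambda\le\Lambda_0+\eta\ell$, where $\Lambda_0=\varphi(x)+\sum_iY_i$.

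\emph{The mean of $\Lambda_0$.} Expanding the logarithms gives
\[
\EE Y_i=\sum_{k\ge2}\frac{z_i^k(e^{-\lambda_i}-e^{-k\lambda_i})}{k(k-1)}\le\lambda_i\omega_i\sum_{k\ge2}\frac{\sigma^k}k .
\]
By \eqref{eq:sigma}, therefore,
\[
\EE\Lambda_0\le m\sum_{k\ge2}\frac{\mu\sigma^k-x^k}{k}\le\frac m2\left[\frac{\mu\sigma^2}{1-\sigma}-\frac{x^2}{1-x}\right]\le(1-3\eta)\ell .
\]

\emph{The variance of $\Lambda_0$.} The elements contribute independently, and the contribution of $i$ is
\[
N_i\ln\frac{1-x}{1-\pi_i}+(N_i-1)_+\ln(1-\pi_i)+\mathbf 1_{i\notin S\cup D}\ln\frac{1-z_i}{1-\pi_i}.
\]
The numbers $x,\pi_i,z_i$ lie in $[0,\sigma]$, where $\ln(1-t)$ is $O(1/\eta)$-Lipschitz. Also $\EE(N_i-1)_+^2\le\lambda_i^2$. So this contribution has variance
\[
O(\sigma^2/\eta^2)\left[\lambda_i(e^{-3\lambda_i/2}-\mu)^2+\lambda_i^2e^{-3\lambda_i}+\omega_iq_i^2\right]
=O(\sigma^2\lambda_i/\eta^2)\left[\omega_i(1-\omega_i)+(\omega_i-\mu)^2\right].
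\]
By \eqref{eq:omega}, $\var\Lambda_0=O(\ell/\eta^2)$. Hence $\Lambda\le(1-\eta)\ell$ with probability $1-O(\eta^2)$.

By Lemma~\ref{lem:change}, $\ln(1-x+\Delta)$ is a lower witness. Its distance from the upper witness $(1-2\eta)y$ is at least
\[
(1-2\eta)y+\ln(1+\theta)-3\Delta\ge\ln(1+(1-2\eta)g_1)-3\eta^4g_1 .
\]
This exceeds $\gamma$ when $C$ is large, and \eqref{eq:cost} applies.
\end{proof}

Lemmas~\ref{lem:every} and~\ref{lem:eval} give $\OPT(I)\ge(\frac14-O(\eps+\eta))m^*$. They also give $\OPT(I)=\Omega(m^*)$ when $\delta$ is below an absolute constant. For larger $\delta\le1/3$, apply this bound to the median of $O(1)$ independent runs. With Theorem~\ref{thm:upper}, this proves the first sentence of Theorem~\ref{thm:four}, and shows that our estimator has ratio at most $4+o(1)$.

\subsection{The exact lower bound}

Set $L=(1-5\eta)\ell$ and $m=(1-\eta)\,m^*((1+3\eta)\gamma,L)$. Let $u^\pm$ be as in Lemma~\ref{lem:shape}. By Lemma~\ref{lem:stable},
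\begin{equation}\label{eq:setup}
m\ge(1-O(\eta))m^*,\qquad m\ge\ell/(2\gamma),\qquad u^-+u^+>(1+3\eta)\gamma .
\end{equation}
We construct witnesses close to $-u^-$ and $u^+$.

\begin{lem}\label{lem:delete}
If $u^+\le2\gamma$, then $-u^-+2\eta\gamma$ is a lower witness.
\end{lem}

\begin{proof}
Lemma~\ref{lem:shape}(b) gives $L/m\le2\gamma$ and $(u^-)^2\le2LV\le4\gamma^2$. Take $u_0<0$ from Lemma~\ref{lem:shape}(c) with $\zeta=\eta\gamma$. Let $c>1$ be its maximizer and $a=ce^{u_0}$. Then $0\le m(a-1)\le L/(\eta\gamma)$, and so $c=O(1/\eta)$. Moreover, $mQu_0^2\le4L$ and $mB\ln^2a\le L^2V/(\eta\gamma)^2\le2L/\eta^2$. By Lemma~\ref{lem:var}, $Z(u_0,c)$ has mean at most $L$ and variance $O(\ell/\eta^4)$.

Use the deletion coupling with $\pi_i=1-r_i(c)$, that is, $1-z_i=r_i(c)e^{-(c-1)\lambda_i}$. Since $G_i=(c-1)\lambda_i-\ln r_i$, equation \eqref{eq:del} becomes $\Lambda=Z(\ln W',c)$. Write $W'=e^{u_0}(1+\xi)$. Then
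\[
\Lambda=Z(u_0,c)+N\ln(1+\xi)-am\xi\le Z(u_0,c)+(N-am)\xi .
\]
We have $\EE\xi=0$ and $\var\,\xi\le16\sum_ip_i^2e^{-\lambda_i}\le16B/m$. So, with probability $1-O(\eta^2)$,
\[
|\xi|\le\frac{\sqrt{B/m}}\eta=O(\eta^4\gamma),\qquad|N-m|\le\frac{\sqrt m}\eta,\qquad Z(u_0,c)\le L+\eta\ell .
\]
On this event, $(N-am)\xi\le\eta^{-2}+O(\eta^3\ell)$. Thus $\Lambda\le(1-\eta)\ell$ and $\ln W'\le u_0+\eta\gamma\le-u^-+2\eta\gamma$. Apply Lemma~\ref{lem:change}.
\end{proof}

For the upper witness we need to compare two binomial laws with nearly equal means.

\begin{lem}\label{lem:bin}
Let $0<q'<q<1$, $r=q/q'$ and $n'=\lfloor nr\rfloor$, where $n$ is a positive integer. Then
\[
\mathrm{KL}(\Bin(n,q)\,\|\,\Bin(n',q'))\le\min\{1,n(r-1)\}\ln\frac{1-q'}{1-q}.
\]
\end{lem}

\begin{proof}
Let $q''=nq/n'\in[q',q]$ and $H(x)=\ln\frac{n-x}{n'-x}-\ln\frac{n-nq}{n'-nq}$. The function $H$ is nonincreasing on $[0,n)$ and vanishes at $nq$. For $0\le s\le n$,
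\[
\ln\frac{\Bin(n,q)(s)}{\Bin(n',q'')(s)}=\sum_{i=0}^{s-1}H(i)-\int_0^{nq}H\le H(0)=\ln\frac{1-q''}{1-q}.
\]
Since $nq=n'q''$, replacing $q''$ by $q'$ adds $n'\,\mathrm{KL}(\Bin(1,q'')\|\Bin(1,q'))$ to the divergence. This is at most
\[
\frac{n'(q''-q')^2}{q'(1-q')}=(nr-n')\frac{q''-q'}{1-q'}\le(nr-n')\ln\frac{1-q'}{1-q''}.
\]
Add the two bounds. If $n(r-1)<1$, use $n'=n$ and $q''=q$.
\end{proof}

\begin{lem}\label{lem:add}
Suppose that (i) holds and that at most $e^{\sqrt\ell}$ elements have $p_i>\eps\eta^3$. Let $u=\min(u^+,2\gamma)$. Then $u-\eta\gamma$ is an upper witness.
\end{lem}

\begin{proof}
By \eqref{eq:setup}, $u\ge\gamma/2$. Let $u_0$ be the largest point of $(0,u]$ with $d'(u_0)\le1-\eta$. Let $c<1$ be its maximizer and $a=ce^{u_0}$. Then $a\ge\eta$ and $c\ge\eta/4$. Convexity, Lemma~\ref{lem:shape}(b) and \eqref{eq:base} at $\gamma/2$ give, respectively,
\begin{equation}\label{eq:addfacts}
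m\,d(u_0)+(1-\eta)m(u-u_0)\le L,\qquad m(1-a)\le4\ell/\gamma,\qquad mQ\le32\ell/\gamma^2 .
\end{equation}
Also $1-a\le u_0d''(0)\le u_0/B$. Hence $mB(1-a)^2\le mu_0d'(u_0)\le2\ell$, and $mB\ln^2a\le2\ell/\eta^2$.

Group the elements into blocks of equal weight. Block $k$ has $n_k$ elements, with common parameters $p_k,\lambda_k,q_k$ and $r_k=r_k(c)$. Enlarge it to $n_k'=\lfloor n_kr_k\rfloor$ elements. The resulting total is $e^{u_1}\ge1$, where
\[
0\le u_0-u_1\le\Delta:=\sum_kp_k\min\{1,n_k(r_k-1)\}.
\]
If $u>u_0$, add one more element with a new weight, so that in either case $\ln W'=u_1+u-u_0\ge u-\Delta$.

\emph{The rounding error.} Let $n(\rho)$ be the number of elements with $p_i>\rho$. By (i), the distinct weights not exceeding $\rho$ sum to at most $2\rho/\eta$. Also $p_k(r_k-1)\le b(c\lambda_k)/(cm)$. Therefore, for every $\rho>0$,
\[
\Delta\le\frac{2\rho}\eta+\frac{n(\rho)e^{-cm\rho/2}}{cm}.
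\]
For $\rho=\eps\eta^3$ we have $cm\rho=\Omega(\ell^{3/5})$, so $\Delta=O(\eta^2\gamma)$. For $m\rho=(2/c)\ln(64\ell/\gamma^2)$ we have $n(\rho)\le2mQ\le64\ell/\gamma^2$, so $\gamma m\Delta=O(\eta^{-2}\ln\ell)$. Since $1-c\le(1-a)+2\gamma$, these bounds and \eqref{eq:addfacts} give
\begin{equation}\label{eq:round}
(1-c)m\Delta=O(\eta^2\ell).
\end{equation}

\emph{The likelihood ratio.} Let $s_k$ be the number of distinct sampled elements of block $k$. The estimator sees only weights and equalities, so the log-likelihood ratio of its observations is
\[
\Lambda=N\ln W'+\sum_k\ln\frac{\binom{n_k}{s_k}}{\binom{n_k'}{s_k}}=Z(u_1,c)+N(u-u_0)+\Xi,
\]
where
\[
\Xi=\sum_k\ln\frac{\Bin(n_k,q_k)(s_k)}{\Bin(n_k',1-e^{-c\lambda_k})(s_k)}.
\]
By \eqref{eq:addfacts}, the first two terms have total mean at most $L/(1-\eta)\le(1-4\eta)\ell$. By Lemma~\ref{lem:var}, $\var Z(u_1,c)=O(mQ\gamma^2+mB\ln^2a+m\Delta^2)=O(\ell/\eta^2)$. The second term has variance $m(u-u_0)^2\le\ell^2/m=O(\ell)$.

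Lemma~\ref{lem:bin} gives $\EE\Xi\le(1-c)m\Delta$. Since $\EE e^{-\Xi}\le1$, the negative part of $\Xi$ has mean at most $1$. By \eqref{eq:round} and Markov's inequality, $\Pr[\Xi>\eta\ell]=O(\eta)$. Thus $\Lambda\le(1-\eta)\ell$ with probability $1-O(\eta)$, and Lemma~\ref{lem:change} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $u^+>2\gamma$, use Lemma~\ref{lem:add} and the lower witness $0$. Otherwise use Lemmas~\ref{lem:delete} and~\ref{lem:add}. In both cases the witnesses are more than $\gamma$ apart, and \eqref{eq:cost} and \eqref{eq:setup} give the bound.

If only (ii) holds, round each weight down to a power of $2^{1/t}$, where $t=\lfloor1/\eta\rfloor$. The new instance satisfies the hypotheses of Lemma~\ref{lem:add}. By Lemma~\ref{lem:stable}, its value of $m^*$ differs from the original by a factor $1\pm O(\eta)$.
\end{proof}

\subsection{The factor 4 cannot be improved}

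We finish the proof of Theorem~\ref{thm:four}. Let $\eps,\delta\to0$. Let $I_0$ have one element of weight $1/2$ and $n_0=\lceil\ell\eps^{-5/2}\rceil$ elements of weight $1/(2n_0)$. A \emph{perturbation} of $I_0$ multiplies each weight by a number in $[1-\eps^2,1]$, in such a way that all weights become distinct. The following two lemmas give the ratio $4-o(1)$.

\begin{lem}
Every $(\eps,\delta)$-estimator has cost at least $(2-o(1))\ell/\eps^2$ on some perturbation of $I_0$.
\end{lem}

\begin{proof}
Given an estimator $\mathcal A$, define $\mathcal A'$ as follows. When it first sees element $i$, it draws $U_i$ uniformly from $[1-\eps^2,1]$. It forwards each sample of $i$ to $\mathcal A$ with probability $U_i$, reporting the weight $U_iw_i$. This simulates the reweighted instance exactly. So $\mathcal A'$ is an $(\eps+\eps^2,\delta)$-estimator. Its cost on $I_0$ is at most $(1-\eps^2)^{-1}$ times the average cost of $\mathcal A$ on a random perturbation.

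The instance $I_0$ satisfies (i) and (ii), and $B(m)\to1/2$ for $m=\Theta(\ell/\eps^2)$. By Theorem~\ref{thm:exact} and Proposition~\ref{prop:gauss}, the cost of $\mathcal A'$ on $I_0$ is at least $(2-o(1))\ell/\eps^2$.
\end{proof}

\begin{lem}
Every perturbation $I$ of $I_0$ has $\OPT(I)\le(\frac12+o(1))\ell/\eps^2$.
\end{lem}

\begin{proof}
Let $W$ be the total of $I$ and $w_0$ its largest weight. Put $\chi=\eps^{1/4}+\ell^{-1/4}$, and sample until time $m=2(1+10\chi)\ell/\gamma^2$. Let $H$ count the samples of weight $w_0$. Accept if all of the following hold:
\begin{enumerate}
\item every sampled weight occurs in $I$, and distinct sampled elements have distinct weights;
\item $H\ge0.4m$;
\item $2H-N\le\chi\gamma m$.
\end{enumerate}
On acceptance, output the estimate that is correct for all totals in $[We^{(\chi-1)\gamma},We^{\chi\gamma}]$. Otherwise run Algorithm~\ref{alg:main} on fresh samples with failure probability $\delta/2$.

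On $I$, the variable $2H-N$ has mean $O(\eps^2m)$ and variance $m$, so we accept with probability $1-o(1)$. The fallback costs $O(\ell/\eps^2)$ by \eqref{eq:norms}. The total cost is therefore $(1+o(1))m$, as claimed.

It remains to bound the acceptance probability by $\delta/2$ on an instance whose total $W'$ lies outside the interval. We may assume that this instance contains the weight $w_0$.

\emph{Case $W'<We^{(\chi-1)\gamma}$.} The probability $p'$ of sampling the weight $w_0$ satisfies $2p'-1\ge(1-2\chi)\gamma$. Apply Markov's inequality to $e^{-\gamma(2H-N)}$. Condition 3 then has probability at most
\[
\exp\left(m\left[\chi\gamma^2+\cosh\gamma-1-(2p'-1)\sinh\gamma\right]\right)\le e^{-m\gamma^2(1/2-4\chi)}\le\delta/2 .
\]

\emph{Case $We^{\chi\gamma}<W'\le2W$.} For each weight occurring in $I$, pair up as many elements of that weight as possible. The unpaired elements with these weights have total at most $W$. So the paired elements and the elements with other weights have total probability $\Omega(\chi\eps)$. An element of the latter kind, with expected count $\lambda$, is missed with probability $e^{-\lambda}$. A pair whose members each have expected count $\lambda$ is not fully seen with probability $1-(1-e^{-\lambda})^2=e^{-\Omega(\lambda\min(1,\lambda))}$. Every pair has $\lambda=\Omega(m/n_0)=\Omega(\sqrt\eps)$. By independence, condition 1 has probability at most $e^{-\Omega(m\chi\eps^{3/2})}\le e^{-\Omega(\ell\eps^{-1/4})}\le\delta/2$.

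\emph{Case $W'>2W$.} Conditions 1 and 2 require the first sampled element of weight $w_0$ to recur at least $0.4m-1$ times. Its number of recurrences is dominated by a Poisson variable of mean $0.26m$. This event has probability $e^{-\Omega(m)}\le\delta/2$.
\end{proof}

\section{Conclusions}

For all $\eps,\delta\le1/3$, the quantity $m^*$ determines the sample complexity of every instance up to a constant factor. As $\delta\to0$, it gives the exact leading term on instances satisfying (i) and (ii). As $\eps,\delta\to0$, the best possible instance-optimality ratio is $4$.

We have not determined the leading constant for fixed $\delta$, or for individual instances violating (i) or (ii). The error term $\ell^{-1/10}$ has not been optimized. Our lower bounds, like those of \cite{BMP}, compare instances of different sizes, so they do not cover algorithms that are told $n$.

\end{document}
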